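# The Complexity of Symbolic Control for Systems with Unknown Time–Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models reduce control design for time–delay systems to a finite game. When the delay is unknown and time–varying, the available bounds on their size are exponential in a power of the inverse precision. We show that an exponential cost is unavoidable for any method. We fix a smooth, incrementally exponentially stable sampled–data plant with one state delay, whose rate is bounded by a constant smaller than one. We consider approximate synthesis for safety specifications given by finite automata that read the input and the state, also between sampling instants. The inverse precision is written in unary. The problem is EXPTIME–complete as soon as the delay can vary, however little and however slowly, provided that the linearization meets a generic condition. For a known constant delay it is decidable in quasi–polynomial time. For linear plants whose undelayed state matrix is nonsingular we obtain a dichotomy: the problem is EXPTIME–complete if the delay can vary and a signal from the input can cross it twice, and quasi–polynomial otherwise.

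**keywords:** Time–delay systems, symbolic models, time–varying delays, incremental stability, controller synthesis, computational complexity.

## 1. Introduction

Symbolic control replaces a continuous plant by a finite transition system, on which logical specifications are enforced by solving a game. Pola, Pepe, Di Benedetto and Tabuada [PPDT10] brought this method to systems with a known constant delay. Pola, Pepe and Di Benedetto [PPD10] extended it to unknown time–varying delays. They treated the delay as an adversarial input and introduced incremental input–delay–to–state stability ($\delta$–IDSS). A later construction for time–delay systems, based on feedback refinement relations, is given in [RD20].

The states of the models in [PPD10] are quantized splines, and the bound on their number is exponential in a power of $1/\varepsilon$, where $\varepsilon$ is the precision. The authors point out this cost and propose to avoid building the whole model, following [PBD12]. This leaves a basic question. Is the cost due to the construction, or is control under an unknown time–varying delay inherently expensive? If it is, for which plants?

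In this paper we answer this question for safety specifications given by automata. The plant is fixed, smooth and incrementally exponentially stable, and its delay has rate at most $d<1$. An instance consists of a precision $\varepsilon=1/M$ and an automaton with state set $Q$, and has size $S=M+|Q|$. Let $A$, $D$, $B$ be the Jacobians of the vector field at the origin with respect to the present state, the delayed state and the input. We prove the following.

1. Approximate synthesis can be solved in exponential time, by a procedure that is sound and is complete up to the precision (Theorem 5.1).
2. If the delay can vary, $\det A\neq0$, and $DA^jDA^iB\neq0$ for some $i,j$, then the problem is EXPTIME–complete (Theorem 6.6 and Lemma 3.3). Hence, for some $c>0$, no algorithm solves it in time $O(2^{S^c})$. This bound rests on no complexity conjecture.
3. The problem is decidable in time $2^{O(\log^2S)}$ if the delay is constant and known. The same holds for linear plants if the delay is an unknown constant, or if all the products $DA^jDA^iB$ vanish (Theorem 5.2).

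The second statement holds for each plant that meets its hypotheses. These include $\dot x(t)=-2x(t)+x(t-\Delta(t))+u(t)$ and the two–dimensional example of [PPD10]. The third statement shows that an infinite–dimensional state does not by itself cause the exponential cost. Together they classify all stable linear plants of our class with $\det A\ne0$ (Corollary 6.7).

The lower bound is a worst case over specifications. It uses automata that read the input, and that read the state on a time grid refined with the precision. We make no hardness claim for plain invariance, or for automata that see only the sampling instants.

The proof turns the plant into a delay–line memory. Small pulses in the delay signal write a long word on the trajectory, and the word returns one delay later as an echo. There are two difficulties. First, the delay is not measured, so the adversary can forge the echo. We work at the largest admissible delay, where a forgery can move the echo in one direction only. Second, the memory must last for an exponentially long time in a plant that we cannot design. Pulses with vanishing moments, placed at rotating positions, keep the total interference small.

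Earlier hardness results for delays concern different objects. Those in [TO96, JDD12] concern stability, with the system as the input of the problem. Games under delayed control [CFL+18, FKWZ25] are played on finite graphs, with a known delay in the control channel. Robust simulations of space–bounded machines [AB01, Bou26] use dynamics built for that purpose. On the algorithmic side, [FCZ+19] uses exponential stability to verify delay equations over an unbounded horizon. Liu [Liu17] proves robust decidability of synthesis for discrete–time nonlinear systems and leaves complexity aside, and our problem formulation is modelled on his. We also borrow the use of a queue as a tape [BZ83], codes that detect one–directional errors [Ber61], the subset construction for incomplete information [Rei84], and input histories as symbolic states [LGG13].

The paper is organized as follows. Section 2 presents the systems. Section 3 contains the stability estimates and the condition on the linearization. Section 4 states the synthesis problem. Section 5 constructs the symbolic models, and Section 6 proves the lower bound and the main result. Examples and conclusions are in Sections 7 and 8. Notation is collected in the Appendix.

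## 2. Time–Varying Time–Delay Systems

We study the system

$$
\Sigma:\quad \dot x(t)=f\big(x(t),x(t-\Delta(t)),u(t)\big),\quad t\ge0,\qquad x=0\ \text{ on }[-\Delta_{\max},0], \tag{2.1}
$$

where:

- $x(t)\in\mathbb R^n$;
- $u$ takes values in $U=[-B_U,B_U]^m$ and is constant on each sampling interval $[k\tau,(k+1)\tau)$;
- $\Delta$ is an unknown element of the set $\mathcal D$ of functions $[0,\infty)\to[\Delta_{\min},\Delta_{\max}]$ with Lipschitz constant at most $d$.

**Assumption (A.0).**

- The numbers $B_U,\tau,\Delta_{\max}>0$, $\Delta_{\min}\in[0,\Delta_{\max}]$ and $d\in[0,1)$ are rational.
- The function $f$ is $C^\infty$, satisfies $f(0,0,0)=0$, and has Lipschitz constant $\kappa$ on $\mathbb R^n\times\mathbb R^n\times U$.
- Its Jacobians $A,D,B$ at the origin are rational matrices.
- On each bounded set, $f$ can be evaluated at a rational point to within $1/k$ in time polynomial in $k$ and in the length of the point.

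We say that the delay *can vary* if $\Delta_{\min}<\Delta_{\max}$ and $d>0$. We call $\Sigma$ *linear* if $f(x,y,u)=Ax+Dy+Bu$. After rescaling time, we assume that $\Delta_{\max}=1$.

## 3. Incremental Stability and the Echo Condition

**Assumption (A.1).** There are $K,\lambda>0$ with the following property. For every $\Delta\in\mathcal D$ and every measurable input with values in $U$, any two solutions with continuous initial functions satisfy
$$\|x_t-y_t\|_\infty\le Ke^{-\lambda t}\|x_0-y_0\|_\infty .$$

Assumptions (A.0) and (A.1) are in force throughout. The *defect* of a locally Lipschitz function $y$, for given $u$ and $\Delta$, is the essential supremum of $\|\dot y(t)-f(y(t),y(t-\Delta(t)),u(t))\|$.

**Lemma 3.1.** *After decreasing $\lambda$, there is a constant $C$ such that, if $x$ is a solution and $y$ has defect at most $w$ on $[0,t]$ for the same $u$ and $\Delta$, then*
$$\|x_t-y_t\|_\infty\le C\big(e^{-\lambda t}\|x_0-y_0\|_\infty+w\big).$$

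*Proof.* Choose $T$ with $Ke^{-\lambda T}\le1/2$. On $[iT,(i+1)T]$, Gronwall's inequality puts $y$ within $Te^{2\kappa T}w$ of the solution that starts from $y_{iT}$. By (A.1), the numbers $e_i=\|x_{iT}-y_{iT}\|_\infty$ satisfy $e_{i+1}\le e_i/2+Te^{2\kappa T}w$. Iterate, and use the same comparison at intermediate times. ∎

We record some consequences.

- Comparison with $y=0$ bounds all solutions of (2.1). Fix a box $X=[-B_X,B_X]^n$, with $B_X$ an integer, that contains their unit neighbourhoods. The solutions are uniformly Lipschitz, and their derivatives are uniformly Lipschitz on each sampling interval.
- A change of $u$ or $\Delta$ produces a defect proportional to the change. Thus $\Sigma$ is $\delta$–IDSS in the sense of [PPD10], with linear gains.
- Euler's method, with a small step $h$ that divides $\tau$, has defect $O(h)$ while it stays in $X$. It therefore stays in $X$ and has error $O(h)$ uniformly in time.
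- If $u$ and $\Delta$ have a common period, a power of the period map is a contraction. There is then a unique solution with that period, and it attracts all others.
- Differentiating (A.1) with respect to the initial function shows that the variational equation along any solution with $\Delta\equiv1$ is exponentially stable. Its fundamental matrix is $O(e^{-\lambda(t-s)})$.

Let $\Phi$ be the fundamental matrix of the linearization
$$\dot x(t)=Ax(t)+Dx(t-1)+Bu(t), \tag{3.1}$$
so that $\Phi(0)=I$ and $\Phi(t)=0$ for $t<0$. Let $\mathcal O$ be the matrix with block rows $D,DA,\dots,DA^{n-1}$.

**Definition 3.2.** The system $\Sigma$ satisfies the *loop condition* if $DA^jDA^iB\ne0$ for some $0\le i,j<n$. It satisfies the *echo condition* if $\mathcal OD\Phi(t)B$ does not vanish identically on any open subinterval of $(0,\tau)$.

The loop condition says that a signal from the input can cross the delay twice. It is equivalent to $\mathcal ODe^{At}B\not\equiv0$.

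**Lemma 3.3.** *If $\det A\ne0$ or $\tau\le\Delta_{\max}$, the loop condition implies the echo condition.*

*Proof.* On $(0,1)$ we have $\Phi(t)=e^{At}$, which settles the case $\tau\le1$. In general $\Phi(t)=\sum_{0\le j\le t}\Phi_j(t-j)$, where $\Phi_j$ has Laplace transform $(sI-A)^{-1}(D(sI-A)^{-1})^j$. Hence
$$\mathcal OD\Phi_j(t)B=\sum_\xi P_{j,\xi}(t)e^{\xi t},$$
where $\xi$ runs over the eigenvalues of $A$ and the $P_{j,\xi}$ are matrix polynomials with algebraic coefficients.

If $\mathcal OD\Phi B$ vanishes on a subinterval of $(k,k+1)$, then for each $\xi$
$$\sum_{j=0}^ke^{-j\xi}P_{j,\xi}(t-j)\equiv0 .$$
When $\det A\ne0$, each $\xi$ is a nonzero algebraic number. By the Hermite–Lindemann theorem [Bak75], $e^{-\xi}$ is transcendental. So every $P_{j,\xi}$ with $j\le k$ is zero. Taking $j=0$ gives $\mathcal ODe^{At}B\equiv0$, which contradicts the loop condition. ∎

In particular, the echo condition holds when $\det A\ne0$ and $D^2B\ne0$. These inequalities define an open dense set of triples $(A,D,B)$.

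## 4. Monitors and the Synthesis Problem

**Definition 4.1.** Let $\varepsilon=1/M$, with $M$ a positive integer. A *monitor* $\mathcal M$ is a deterministic finite automaton over the alphabet $[U]_\varepsilon\times[X]_\varepsilon$, with state set $Q$ and an absorbing state *fail*.

A *measurement with tolerance* $e\le\varepsilon$ is a function $\tilde x$ with $\|\tilde x-x\|_\infty\le e$. At each time $t=j\tau\varepsilon$, $j\ge1$, the monitor reads the input just applied and the vector $\lfloor\tilde x(t)\rfloor_\varepsilon$.

A *controller* selects $u(k\tau)\in[U]_\varepsilon$ as an arbitrary function of $\tilde x|_{[0,k\tau]}$. It does not measure $\Delta$. It *enforces $\mathcal M$ with tolerance $e$* if the monitor never reaches *fail*, for every $\Delta\in\mathcal D$ and every measurement with tolerance $e$.

**Definition 4.2.** An instance of the problem $\mathrm{Syn}(\Sigma)$ is a pair $(M,\mathcal M)$, of size $S=M+|Q|$. The required answer is:

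- *yes*, if some controller enforces $\mathcal M$ with tolerance $\varepsilon$;
- *no*, if no controller enforces $\mathcal M$ with tolerance $0$.

In the remaining cases either answer is accepted.

Since $\Sigma$ is fixed, the transition table of $\mathcal M$ has length polynomial in $S$. The gap between the two cases is the allowance made by any approximate abstraction. Hardness means that every language in EXPTIME has a polynomial–time reduction that sends members to the first case and non–members to the second.

## 5. Construction of Symbolic Models

### 5.1. A sound and complete model

Let $M'$ be a positive integer, to be fixed in terms of $\Sigma$ only. Put
$$h=\frac{\tau}{MM'},\qquad \rho=\frac1{(MM')^2}.$$
Let $\Gamma\subset[\Delta_{\min},1]$ be the grid that starts at $\Delta_{\min}$ and has step $dh$, or step $h$ if $d=0$.

For $\Delta\in\mathcal D$, consecutive terms of the sequence $\lfloor\Delta(jh)\rfloor_\Gamma$ differ by at most $dh$. Conversely, the linear interpolant of any sequence in $\Gamma$ with this property belongs to $\mathcal D$.

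Consider points $z_j\in[X]_\rho$, with $z_j=0$ for $j\le0$. Let $u_j$ be the input on $[jh,(j+1)h)$, and let $\hat f$ be $f$ evaluated to within $h$. We say that $\delta\in\Gamma$ *passes at step $j$* if
$$\big\|z_{j+1}-z_j-h\hat f(z_j,z_{j-\lceil\delta/h\rceil},u_j)\big\|\le C_0h^2. \tag{5.1}$$
Since solutions are uniformly Lipschitz, we can fix $C_0$, independently of $h$, so that $\lfloor\Delta(jh)\rfloor_\Gamma$ passes whenever $z_j=\lfloor x(jh)\rfloor_\rho$ for all $j$.

The symbolic model is the following finite game.

- A state at step $j$ records $j\bmod MM'$, the current input, the buffer $z_{j-\lceil1/h\rceil},\dots,z_j$, a set $\Gamma_{j-1}\subseteq\Gamma$, and the monitor state. Initially $\Gamma_{-1}=\Gamma$.
- When $MM'$ divides $j$, the controller selects a new input in $[U]_\varepsilon$.
- At every step, the environment then selects $z_{j+1}$ and a nonempty set $\Gamma_j\subseteq\Gamma\cap(\Gamma_{j-1}+[-dh,dh])$ all of whose elements pass.
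- When $M'$ divides $j+1$, the monitor reads $(u_j,\lfloor z_{j+1}\rfloor_\varepsilon)$.

The controller wins unless the monitor reaches *fail*.

**Theorem 5.1.** *Under (A.0) and (A.1), $\mathrm{Syn}(\Sigma)$ is solvable in time $2^{O(M\log M)}|Q|^{O(1)}$. When the answer is yes, the algorithm returns a finite–state controller that reads only quantized samples and enforces $\mathcal M$ with tolerance $0$.*

*Proof.* The game has $|Q|\,2^{O(M\log M)}$ states. Safety games are solved, with positional strategies, in time polynomial in their size. We answer *yes* exactly when the controller wins.

Suppose that the controller wins. Given an exact measurement, put $z_j=\lfloor x(jh)\rfloor_\rho$ and take $\Gamma_j$ as large as the rules permit. By induction, $\Gamma_j$ contains $\lfloor\Delta(jh)\rfloor_\Gamma$, so this is a legal play. Since $\varepsilon$ is a multiple of $\rho$, the monitor reads the same letters in the game as on the plant. The winning strategy therefore gives the required controller.

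Conversely, suppose that a controller enforces $\mathcal M$ with tolerance $\varepsilon$. Use it in the game by giving it the linear interpolant $z$ of the points $z_j$. Consider any finite play. Going backwards, choose $\delta_j\in\Gamma_j$ with increments at most $dh$, and interpolate them to some $\Delta\in\mathcal D$.

By (5.1), $z$ is Lipschitz with a constant independent of $h$, and has defect $O(h)$ for this delay. By Lemma 3.1, it is within $Ch$ of the solution $x$. Fix $M'\ge C\tau$, so that $Ch\le\varepsilon$. Then $z$ is a measurement of $x$ with tolerance $\varepsilon$, and the play does not reach *fail*. ∎

### 5.2. Models of quasi–polynomial size

**Theorem 5.2.** *Under (A.0) and (A.1), $\mathrm{Syn}(\Sigma)$ is decidable in time $2^{O(\log^2S)}$ in each of the following cases:*

*(i) $\Delta_{\min}=\Delta_{\max}$;*

*(ii) $\Sigma$ is linear and $d=0$;*

*(iii) $\Sigma$ is linear and the loop condition fails.*

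*Proof.* Put $H=I$ in cases (i) and (ii), and $H=D$ in case (iii). Then $f(x,y,u)$ is a Lipschitz function of $(x,Hy,u)$. For a given input, let $x^\delta$ be the solution with constant delay $\delta$. The solution $x$ with delay $\Delta\in\mathcal D$ satisfies
$$Hx=Hx^\delta\quad\text{for every value }\delta\text{ of }\Delta. \tag{5.2}$$
This is trivial in cases (i) and (ii). In case (iii), let $\dot y=Ay+Bu$ and $\dot w=Aw+Dy(t-\Delta(t))$, with zero initial data. Since $DA^jDA^iB=0$ for all $i,j$, we have $Dw=0$. Thus $x=y+w$, and $Dx=Dy$ does not depend on $\Delta$.

By Lemma 3.1 and Euler's method, the last $O(\log M)$ sampled inputs suffice to compute, in polynomial time, a function $\pi_j^\delta$ within $h$ of $x^\delta$ on $[jh-1,jh]$. We change the game in three ways.

- The buffer is replaced by $z_j$ and these inputs.
- Each $\Gamma_j$ must consist of consecutive points of $\Gamma$.
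- In (5.1), $z_{j-\lceil\delta/h\rceil}$ is replaced by $\pi^\delta_j(jh-\delta)$. To pass, $\delta$ must also satisfy $\|H(z_j-\pi_j^\delta(jh))\|\le C_0h$.

The constant $C_0$ is enlarged as needed below. The new game has $|Q|M^{O(\log M)}$ states. It remains to prove the two implications of Theorem 5.1 for it.

Given a finite play, choose $\delta_j$ and $\Delta$ as before, and let $x$ be the corresponding solution. By (5.2) and the added test, $Hz_j=Hx(jh)+O(h)$ at every step played. Hence
$$H\pi_j^{\delta_j}(jh-\delta_j)=Hz_{j-\lceil\delta_j/h\rceil}+O(h).$$
So (5.1) holds with a larger constant. As before, enforceability with tolerance $\varepsilon$ implies that the controller wins.

Now suppose that the controller wins, and let $x$ be measured exactly. Let $\mathcal D_j$ be the set of delays in $\mathcal D$ that generate the observed trajectory on $[0,(j+1)h]$. Put
$$z_j=\lfloor x(jh)\rfloor_\rho,\qquad \Gamma_j=\{\lfloor\Delta'(jh)\rfloor_\Gamma:\Delta'\in\mathcal D_j\}.$$
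The sets $\mathcal D_j$ are nonempty and decrease with $j$, so $\Gamma_j\subseteq\Gamma_{j-1}+[-dh,dh]$. Every element of $\Gamma_j$ passes, by (5.2) and because $x^\delta$ is uniformly Lipschitz in $\delta$.

Finally, $\Gamma_j$ consists of consecutive points if $\mathcal D_j$ is convex. This is clear in case (i). For a linear plant, let $\Delta$ be the true delay. Then $\Delta'\in\mathcal D$ belongs to $\mathcal D_j$ exactly when
$$Dx(t-\Delta'(t))=Dx(t-\Delta(t)),\qquad 0\le t\le(j+1)h. \tag{5.3}$$
Let $V(s)$ be the total variation of $Dx$ on $[-1,s]$. Both time arguments in (5.3) are continuous and increasing, because $d<1$. Both start in $[-1,0]$, where $Dx=0$. Taking variations, (5.3) implies $V(t-\Delta'(t))=V(t-\Delta(t))$ for all these $t$. The converse holds because $Dx$ is constant on each level set of $V$. These level sets are intervals, so $\mathcal D_j$ is convex.

The play is therefore legal, and the winning strategy enforces $\mathcal M$ with tolerance $0$. ∎

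## 6. The Delay Loop as a Memory

From now until Theorem 6.6 we assume that the delay can vary and that the echo condition holds.

### 6.1. A reference motion

Fix $\omega>0$ such that $1/\omega$ and $\tau/\omega$ are integers. The intervals $(i\omega,(i+1)\omega)$, $i\in\mathbb Z$, are called *cells*.

Let $P$ be an integer that is a multiple of $\tau$. Let $v$ be a $P$–periodic input, constant on sampling intervals, and let $\chi$ be the $P$–periodic solution of (3.1) for this input. The restrictions of $\chi$ to the $P/\omega$ cells of one period jointly solve a linear ordinary differential equation with constant coefficients and constant forcing. Each of them therefore extends to an entire function.

**Lemma 6.1.** *One can choose $P\ge2$ and a rational $v$ such that:*

*(i) $\mathcal OD\chi$ is nonconstant on every cell;*

*(ii) $\max_{[P-1,P]}\|D\chi\|<\max_{\mathbb R}\|D\chi\|$.*

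*Proof.* By the echo condition there is $v_0\in\mathbb R^m$ such that $\mathcal OD\Phi(t)Bv_0$ is not identically zero on any cell of $(0,\tau)$. Indeed, only finitely many proper subspaces must be avoided.

Let $\chi_*$ be the response of (3.1) to the single pulse $v_0$ on $[0,\tau)$. It decays exponentially, and $\dot\chi_*=\Phi Bv_0$ on $(0,\tau)$. Repeating the pulse with period $P$ gives $\chi=\sum_i\chi_*(\cdot+iP)$, and $\max_{[0,P]}\|\chi-\chi_*\|\to0$ as $P\to\infty$. For large $P$, (ii) holds, and (i) holds on the cells of $(0,\tau)$.

For any cell, the $P$–periodic inputs that make $\mathcal OD\chi$ constant on it form a linear subspace. This subspace is proper, since it omits a shift of the repeated pulse by a multiple of $\tau$. A nearby rational input avoids these finitely many subspaces and preserves (ii). ∎

This motion determines the delay that produced it.

**Lemma 6.2.** *Let $\Delta:(-\infty,T]\to[\Delta_{\min},1]$ have Lipschitz constant at most $d$. If $D\chi(t-\Delta(t))=D\chi(t-1)$ for all $t\le T$, then $\Delta\equiv1$.*

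*Proof.* Put $y=D\chi$ and $\theta(s)=s+1-\Delta(s+1)$ for $s\le T-1$. The map $\theta$ is continuous and increasing, with $s\le\theta(s)\le s+1$ and $y\circ\theta=y$.

By Lemma 6.1(ii), there are arbitrarily negative maximizers $s_0$ of $\|y\|$ such that $(s_0,s_0+1]$ contains no maximizer. Since $\theta(s_0)$ is also a maximizer, $\theta(s_0)=s_0$. For $s\ge s_0$, the variations of $y$ on $[s_0,s]$ and on $[s_0,\theta(s)]$ are then equal. So $y$ is constant on $[s,\theta(s)]$. By Lemma 6.1(i) and analyticity, $\theta(s)=s$. ∎

Put
$$g_0(s)=D\dot\chi(s-1),\qquad F(t,s)=De^{A(t-s)}g_0(s),\qquad I_k=(k,k+\omega).$$
By Lemma 6.1(i), $\mathcal Og_0\not\equiv0$ on $I_k$. So $g_0$ has finitely many zeros in $I_k$. Moreover $F(t,\cdot)\equiv0$ on $I_k$ for only finitely many $t\in I_k$, since otherwise analyticity in $t$ would give $\mathcal Og_0\equiv0$.

By periodicity, some $t_*\in(0,\omega)$ is such that $k+t_*$ avoids these points for all $k$. We can then choose rational row vectors $c_k$, $P$–periodic in $k$, with
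$$c_kg_0(k+t_*)>0,\qquad c_{k+1}F(k+t_*,\cdot)\not\equiv0\ \text{ on }I_k. \tag{6.1}$$
Fix $\beta>0$ such that $[t_*-2\beta,t_*+2\beta]\subset(0,\omega)$ and $c_kg_0>0$ on $k+[t_*-2\beta,t_*+2\beta]$ for all $k$.

For small $\sigma>0$, let $\bar u=\sigma v$, and let $\bar x$ be the periodic solution of the nonlinear equation with input $\bar u$ and delay $1$. The function $\sigma\chi$ has defect $O(\sigma^2)$. By Lemma 3.1, $\bar x=\sigma\chi+O(\sigma^2)$. Differentiating the equation repeatedly then gives
$$\bar x/\sigma\to\chi\quad\text{as }\sigma\to0,\text{ with all derivatives, uniformly on each cell.} \tag{6.2}$$

### 6.2. One–sided reading

The next lemma is the reason why the adversary cannot forge an echo.

**Lemma 6.3.** *There are $L\ge2$ and $\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, $t\ge L$ and $|t-k-t_*|\le\beta$. Let $x$ be a solution with any $\Delta\in\mathcal D$, and suppose that $\|x-\bar x\|\le\sigma^2$ and $\|u-\bar u\|\le\sigma^2$ on $[t-L,t]$. Then*
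$$c_k\dot x(t)\ge c_kf\big(x(t),x(t-1),u(t)\big).$$

*Proof.* Otherwise there are counterexamples $(x_j,u_j,\Delta_j,t_j)$ with $\sigma_j\to0$ and $L_j\to\infty$. Translate them by multiples of $P$ and pass to a subsequence. We may then assume that $k$ is fixed, that $t_j\to T$, and that $\Delta_j\to\Delta$ locally uniformly.

On $[t_j-L_j,t_j]$ we have $x_j/\sigma_j-\chi\to0$ and $u_j/\sigma_j-v\to0$ uniformly. Divide the integrated equation by $\sigma_j$ and pass to the limit. This gives
$$\dot\chi(t)=A\chi(t)+D\chi(t-\Delta(t))+Bv(t)\quad\text{for almost all }t\le T.$$
Comparing with (3.1) and using Lemma 6.2, we find $\Delta\equiv1$ on $(-\infty,T]$. Hence $\Delta_j(t_j)\to1$. The differential equation also gives $\dot x_j/\sigma_j-\dot\chi\to0$ uniformly on $[t_j-1,t_j]$, off the sampling instants.

For large $j$, the point $t_j-\Delta_j(t_j)$ lies in $[t_j-1,t_j-1+\beta]$. Here we use that $\Delta_j\le1$. On this interval, the function
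$$s\mapsto c_kf\big(x_j(t_j),x_j(s),u_j(t_j)\big)$$
has derivative $\sigma_j(c_kg_0(s+1)+o(1))>0$. Its value at $t_j-\Delta_j(t_j)$ is therefore at least its value at $t_j-1$. This is the asserted inequality, a contradiction. ∎

### 6.3. Writing

Let $\bar A(t)$ and $\bar D(t)$ be the Jacobians of $f$ in its first two arguments along the reference motion. Let $\Psi(t,s)$ be the fundamental matrix of $\dot\zeta=\bar A(t)\zeta+\bar D(t)\zeta(t-1)$. For $t\in I_k$ define
$$g(s)=\bar D(s)\dot{\bar x}(s-1),\qquad \ell(t)=c_{k+1}\bar D(t+1),\qquad G(t,s)=\ell(t)\Psi(t,s)g(s).$$

For $s\le t$ in the same cell, $\Psi(t,s)$ is the transition matrix of $\bar A$. By (6.2), $G/\sigma$ converges there to $c_{k+1}F$ with all derivatives. By (6.1) and analyticity, we can fix a rational $\sigma\le\sigma_0$ with two properties. The input $\bar u$ takes values in the interior of $U$. For each $k$, some derivative of $G$ in $s$ is nonzero at $s=t=k+t_*$.

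Start with a small neighbourhood of $t_*$ on which these derivatives remain nonzero. For each $k$ modulo $P$ in turn, let $\nu_k$ be the least order for which $\partial_s^{\nu_k}G(t,s)|_{s=t}$ is not identically zero on the current interval shifted by $k$. Then shrink the interval so that this derivative has no zero there. We obtain a compact interval $J\subset(t_*-\beta,t_*+\beta)$, with distinct rational endpoints, such that
$$G(t,s)=\gamma_k(t)(t-s)^{\nu_k}+O\big((t-s)^{\nu_k+1}\big),\qquad s\le t\ \text{ in }k+J. \tag{6.3}$$
Each $\gamma_k$ is continuous and nowhere zero. Put $\nu=\max_k\nu_k$ and $R=\nu+2$, and replace $P$ by $RP$.

Let $\psi(s)=\exp(-1/(1-s^2))$ for $|s|<1$, and $\psi=0$ elsewhere. Choose $\varphi\in C_c^\infty(-1,1)$ with $|\varphi|\le\psi$ and
$$\int_{-1}^1s^i\varphi(s)\,ds=0,\qquad \int_{-1}^0|s|^i\varphi(s)\,ds>0,\qquad 0\le i<R. \tag{6.4}$$
This is possible because the moments on $(-1,0)$ and on $(0,1)$ are linearly independent functionals, and $\varphi$ can be scaled.

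Fix an integer $p\ge\nu+3$. All objects chosen so far are independent of the number $N$ of bits to be stored, and so are all implied constants below. We assume that $N$ is large, and set
$$b=\frac{|J|}{4RN},\qquad a=b^p,\qquad \mu=ab^{\nu+2}.$$
Note that $a^2\le b\mu$, so errors of order $a^2$ are negligible compared with $\mu$.

Divide $J$ into $RN$ *slots* of length $4b$, numbered from $0$. We call the window $k+J$ *round $k$*. For $0\le i<N$, the *mark* $t_{k,i}$ is $k$ plus the centre of slot $Ri+(k\bmod R)$.

Choose an integer $T_0$ with $e^{-\lambda T_0}\le a^2$, and a multiple $k_0$ of $P$ with $k_0\ge T_0+L$. Both can be taken $O(\log N)$. For arbitrary signs $\varsigma_{k,i}=\pm1$, put
$$\alpha_0(t)=a\sum_{k\in\mathbb Z}\sum_i\psi\Big(\frac{t-t_{k,i}}b\Big),\qquad \alpha_1(t)=a\sum_{k\ge k_0}\sum_i\varsigma_{k,i}\,\varphi\Big(\frac{t-t_{k,i}}b\Big).$$

We call $\Delta=1-\alpha_0-\alpha_1$ a *pulse delay*. It satisfies $1-2a\le\Delta\le1$ and $\dot\Delta=O(a/b)$, so it belongs to $\mathcal D$. It equals $1$ at every time $t_{k,i}+1$, since consecutive rounds use different slots.

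Let $x^\circ$ be the periodic solution with input $\bar u$ and delay $1-\alpha_0$. For any solution $x$, define the *written value* and the *echo* of a mark by
$$
\begin{aligned}
W_{k,i}&=\ell(t)\big(x(t)-x^\circ(t)\big), && t=t_{k,i},\\
E_{k,i}&=c_{k+1}\big[\dot x(t)-f(x(t),x^\circ(t-1),\bar u(t))\big], && t=t_{k,i}+1 .
\end{aligned}
$$
Each uses $x$ only near a single instant.

**Lemma 6.4.** *There is a rational constant $C_1$ such that $\|x^\circ-\bar x\|_\infty\le C_1a$ and the following holds for large $N$. For any pulse delay and any input with $\|u-\bar u\|_\infty\le a^2$, the solution of (2.1) satisfies:*

*(i) $\|x(t)-\bar x(t)\|\le C_1a$ for $t\ge T_0$;*

*(ii) for $k\ge k_0$, $|W_{k,i}|\ge4\mu$, and $W_{k,i}$ has the sign of $\varsigma_{k,i}\gamma_k$.*

*Proof.* For $\alpha=\alpha_0$ or $\alpha=\alpha_0+\alpha_1$, let
$$\zeta_\alpha(t)=\int_{-\infty}^t\Psi(t,s)g(s)\alpha(s)\,ds .$$
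It solves the variational equation with forcing $g\alpha$. Hence both $\zeta_\alpha$ and $\dot\zeta_\alpha$ are $O(a)$. The function $\alpha$ is supported in $J+\mathbb Z$, and $\bar x$ is smooth near this set. Therefore
$$(\bar x+\zeta_\alpha)(t-1+\alpha(t))=\bar x(t-1)+\zeta_\alpha(t-1)+\alpha(t)\dot{\bar x}(t-1)+O(a^2).$$
By Taylor's formula, $\bar x+\zeta_\alpha$ has defect $O(a^2)$ for the delay $1-\alpha$ and either input $u$ or $\bar u$. Lemma 3.1 gives
$$x^\circ=\bar x+\zeta_{\alpha_0}+O(a^2),\qquad x=\bar x+\zeta_{\alpha_0+\alpha_1}+O(a^2)\quad\text{on }[T_0,\infty).$$
This proves the bound on $x^\circ$ and (i). With $t=t_{k,i}$, it also gives
$$W_{k,i}=\int_{-\infty}^tG(t,s)\alpha_1(s)\,ds+O(a^2). \tag{6.5}$$

By (6.3), the pulse centred at $t$ contributes
$$\varsigma_{k,i}\,ab^{\nu_k+1}\Big(\gamma_k(t)\int_{-1}^0|s|^{\nu_k}\varphi(s)\,ds+O(b)\Big). \tag{6.6}$$
By (6.4), this has the asserted sign, and its modulus is at least a positive constant times $\mu/b$.

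It remains to bound the earlier pulses. Put $\Lambda(s)=\ell(t)\Psi(t,s)$, which is zero for $s>t$. For $s<t$ it solves the adjoint equation [HVL93]
$$-\dot\Lambda(s)=\Lambda(s)\bar A(s)+\Lambda(s+1)\bar D(s+1).$$
The coefficients have bounded derivatives of each order on $J+\mathbb Z$. Induction on $j\ge0$ shows that $\Lambda$ is piecewise smooth on round $k-j$, with $t-j$ as its only possible singular point. For $j\ge1$ it is $C^{j-1}$ at that point. Differentiating the equation at most $R$ times expresses each derivative through $\Lambda(s),\dots,\Lambda(s+R)$. So the piecewise derivatives of order at most $R$ are $O(e^{-\lambda j})$ on round $k-j$.

A pulse of round $k-j$ can contain $t-j$ in its support only if $R$ divides $j$. For $j=0$ this is the pulse already treated, and otherwise $j\ge R$. Consequently, on the support of every earlier pulse, $G(t,\cdot)$ is $C^{R-1}$ and its derivative of order $R-1$ has Lipschitz constant $O(e^{-\lambda j})$.

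By Taylor's formula and the vanishing moments in (6.4), each such pulse contributes $O(ab^{R+1}e^{-\lambda j})$. There are $N=O(1/b)$ pulses in a round. Summing over all rounds gives $O(ab^R)=O(\mu)$. Thus (6.6) dominates (6.5) for large $N$, which proves (ii). ∎

**Lemma 6.5.** *Let $N$ be large, $k\ge k_0$ and $t=t_{k,i}+1$. Let $x$ be a solution with any $\Delta\in\mathcal D$, and suppose that $\|x-\bar x\|\le3C_1a$ and $\|u-\bar u\|\le a^2$ on $[T_0,t]$. Then*
$$W_{k,i}\le E_{k,i}+O(a^2).$$
*If $\Delta(t)=1$, then $E_{k,i}=W_{k,i}+O(a^2)$.*

*Proof.* Lemma 6.3 applies for large $N$. It gives
$$E_{k,i}\ge c_{k+1}\big[f(x(t),x(t-1),u(t))-f(x(t),x^\circ(t-1),\bar u(t))\big],$$
with equality if $\Delta(t)=1$. All arguments of $f$ are within $O(a)$ of the reference, and $u-\bar u=O(a^2)$. The right side therefore equals
$$c_{k+1}\bar D(t)(x-x^\circ)(t-1)+O(a^2)=W_{k,i}+O(a^2).\qquad∎$$

### 6.4. Main Result

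**Theorem 6.6.** *Let $\Sigma$ satisfy (A.0), (A.1) and the echo condition, and suppose that its delay can vary. Then $\mathrm{Syn}(\Sigma)$ is EXPTIME–complete. In particular, there is $c>0$ such that no algorithm solves it in time $O(2^{S^c})$.*

*Proof.* Theorem 5.1 gives the upper bound.

For hardness, recall that every language in EXPTIME is accepted by an alternating Turing machine that uses polynomial space [CKS81]. We take the machine in the usual normal form:

- Every branch halts, and halting configurations then repeat forever.
- Each configuration is existential or universal and has two numbered successors.
- A configuration is a word over a fixed alphabet $Z$, with the machine state written at the head position.
- Each letter of a numbered successor is determined by three adjacent letters of the configuration.

The machine accepts exactly when the existential player can avoid rejecting configurations forever.

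Encode a letter of $Z$ by a block of $|Z|$ signs of which exactly one is negative. A configuration then consists of $N$ signs, with $N$ polynomial in the length of the machine input. We pad the tape so that $N$ is large. Choose $M$, polynomial in $N$, such that $\varepsilon\le a^4$ and such that $a^2$ and the entries of $\bar u$ are multiples of $\varepsilon$.

*Estimates available to the monitor.* The functions $\bar x$, $x^\circ$ and $\ell$ are $P$–periodic. Euler's method, run for a time $O(\log N)$, tabulates the first two to accuracy $a^4$ in polynomial time. Difference quotients of $f$ give $\ell$ to accuracy $O(a^2)$.

With any measurement of tolerance $\varepsilon$, the last reading at or before a time $t$ is $x(t)+O(a^4)$. On a cell, a backward difference quotient of readings with step $a^2$ is therefore $\dot x(t)+O(a^2)$. By storing one reading at a time, the monitor can compute
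$$\widetilde W_{k,i}=W_{k,i}+O(a^2),\qquad \widetilde E_{k,i}=E_{k,i}+O(a^2).$$

*The monitor.* Besides *fail*, it has a safe absorbing state called *release*. Until it enters one of the two, it applies the following rules, in this order of priority. Let $e_1$ be the first coordinate vector of $\mathbb R^m$.

1. It fails if the input is not $\bar u+a^2e_1$ or $\bar u-a^2e_1$.
2. From time $T_0$ on, it releases if a reading is farther than $2C_1a$ from the tabulated $\bar x$.
3. In round $k\ge k_0$ it computes the $\widetilde W_{k,i}$ and, if $k>k_0$, the $\widetilde E_{k-1,i}$. It releases if one of these has modulus less than $\mu$, or if a block of either sequence does not have exactly one negative entry. Otherwise the two sequences encode words $w_k$ and $\hat w_{k-1}$ over $Z$.
4. It releases unless the following holds.
   - If $k=k_0$, then $w_k$ is the initial configuration.
   - If $k>k_0$ and $P$ does not divide $k$, then $w_k=\hat w_{k-1}$.
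   - If $k>k_0$ and $P$ divides $k$, then $w_k$ is a successor of $\hat w_{k-1}$. For an existential configuration, it must be the successor named by the sign in $u(k)=\bar u(k)\pm a^2e_1$.
5. It fails at the end of round $k$ if $w_k$ is rejecting.

In round $k$, the estimates $\widetilde E_{k-1,i}$ and $\widetilde W_{k,i}$ both arrive within the $i$th group of $R$ slots. Rule 4 thus needs only a buffer of constant length, with one flag for each possible successor. The rest of the monitor state is one stored reading and a clock, which becomes periodic after round $k_0$. So the monitor has polynomially many states and can be constructed in polynomial time.

*Suppose that the machine accepts.* Consider any $\Delta\in\mathcal D$ and any measurement with tolerance $\varepsilon$. The controller obeys rule 1. It sees the same measurement as the monitor, so it can compute the words $w_k$. At each multiple $k>k_0$ of $P$, which is a sampling instant, it plays the existential player's winning move from $w_{k-1}$ if that configuration is existential.

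Suppose that round $k+1$ is completed without release. By rule 2, $\|x-\bar x\|\le3C_1a$ from $T_0$ to the last mark examined, so Lemma 6.5 applies. If $\widetilde E_{k,i}<0$, then $\widetilde E_{k,i}\le-\mu$, and
$$\widetilde W_{k,i}\le-\mu+O(a^2)<0 .$$
Each block of either sequence has exactly one negative entry. It follows that $\hat w_k=w_k$.

By rule 4 and induction, the words $w_k$ follow a play of the machine that is consistent with the winning strategy, until a possible release. None of them is rejecting. The controller therefore enforces the monitor with tolerance $\varepsilon$.

*Suppose that the machine rejects.* Fix any controller, and take the measurement to be exact. We build a pulse delay one round at a time. The signs of round $k$ are chosen at time $k$, after $u(k)$ is known, and they affect the delay only after time $k$.

As long as the controller obeys rule 1, Lemma 6.4 lets us prescribe every word $w_k$ through these signs. We write the words required by rule 4, and at universal configurations we follow the universal player's winning strategy.

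Rule 2 never causes a release, by Lemma 6.4(i). Since $\Delta(t_{k,i}+1)=1$, Lemma 6.5 shows that both $\widetilde W_{k,i}$ and $\widetilde E_{k,i}$ are within $\mu$ of $W_{k,i}$. As $|W_{k,i}|\ge4\mu$, we get $\hat w_k=w_k$, and rules 3 and 4 never cause a release either. So either the controller violates rule 1, or a rejecting configuration is eventually written. In both cases the monitor fails.

This completes the reduction. Finally, by the time hierarchy theorem, some language in EXPTIME is not decidable in time $O(2^l)$ on inputs of length $l$. Its reduction has $S=O(l^q)$ for some $q$, so $c=1/(2q)$ has the stated property. ∎

**Corollary 6.7.** *Let $\Sigma$ be linear and satisfy (A.0) and (A.1). Suppose that $\det A\ne0$ or $\tau\le\Delta_{\max}$. If the delay can vary and the loop condition holds, then $\mathrm{Syn}(\Sigma)$ is EXPTIME–complete. Otherwise it is decidable in time $2^{O(\log^2S)}$.*

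*Proof.* Combine Lemma 3.3, Theorem 6.6 and Theorem 5.2. ∎

**Remark 6.8.** The rejecting case uses only pulse delays. They are $C^\infty$, and their derivatives of orders $1,\dots,p-1$ tend uniformly to zero as $N$ grows. Since $p$ can be taken as large as we wish, hardness persists under any finite set of positive bounds on derivatives of $\Delta$. This covers the bound on the second derivative used in [PPD10]. The same argument defeats controllers that measure the past of $\Delta$, so hardness also persists when the delay is measured.

**Remark 6.9.** The results allow a known input delay $r$ that is a multiple of $\tau$, with the first $r/\tau$ inputs chosen at time $0$ and the monitor reading the applied input. In Section 5, add the pending inputs to the state. In Section 6, enlarge the period so that $P\ge r+2$. The configuration is copied unchanged between multiples of $P$, so the controller sees it before it must commit to a move.

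## 7. An illustrative example

The example of [PPD10] is
$$
\begin{aligned}
\dot x_1(t)&=-8x_1(t)+\tanh x_2(t-\Delta(t)),\\
\dot x_2(t)&=-9x_2(t)+\sin x_1(t-\Delta(t))+u(t-r)\cos x_2(t),
\end{aligned}
$$
with $B_U=0.3$, $\Delta_{\min}=10^{-3}$, $\Delta_{\max}=10^{-2}$, $d=0.2$, $\tau=2$ and $r=10$. The difference $e$ of two solutions satisfies
$$D^+|e_1|\le-8|e_1|+|e_2(t-\Delta(t))|,\qquad D^+|e_2|\le-8.7|e_2|+|e_1(t-\Delta(t))| .$$
Halanay's inequality [Hal66] gives (A.1). Before time is rescaled,
$$A=\begin{pmatrix}-8&0\\0&-9\end{pmatrix},\qquad D=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$
Thus $\det A\ne0$ and $D^2B\ne0$. By Lemma 3.3, Theorem 6.6 and Remark 6.9, synthesis for this plant is EXPTIME–complete. If the delay is frozen at a known rational value, synthesis is quasi–polynomial by Theorem 5.2.

The role of the loop is visible in the family
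$$\dot x_1=-2x_1+\eta\,x_2(t-\Delta(t))+u,\qquad \dot x_2=-2x_2+x_1(t-\Delta(t)),$$
with rational $|\eta|\le1$ and a delay that can vary. For $\eta=0$ the loop condition fails, and synthesis is quasi–polynomial. For every $\eta\ne0$ we have $D^2B\ne0$, and synthesis is EXPTIME–complete. The scalar equation of the Introduction is EXPTIME–complete by the same test.

## 8. Conclusion

We determined the complexity class of approximate synthesis, with automata that observe the behaviour between samples, for smooth incrementally exponentially stable plants that satisfy the echo condition and whose delay can vary. The problem is EXPTIME–complete for each such plant. No smaller abstraction or on–the–fly search can therefore remove the exponential worst case. A known constant delay makes the problem quasi–polynomial, as does the absence of a delay loop in a linear plant.

We have not determined the best exponent $c$. The complexity also remains open for nonlinear plants with an unknown constant delay, for linear plants that satisfy the loop condition but not the echo condition, and for monitors that read only the sampling instants.

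## Appendix: Notation

Vectors carry the maximum norm $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm of a function. The history $x_t$ is the function $s\mapsto x(t+s)$ on $[-\Delta_{\max},0]$. For $Y\subseteq\mathbb R^k$ and $\theta>0$, we put $[Y]_\theta=Y\cap\theta\mathbb Z^k$. The symbol $\lfloor y\rfloor_\theta$ denotes $y$ rounded down, in each coordinate, to a multiple of $\theta$, and $\lfloor\delta\rfloor_\Gamma$ is the largest point of $\Gamma$ not exceeding $\delta$. The upper right Dini derivative is written $D^+$. Implied constants may depend on $\Sigma$ and on fixed choices. They do not depend on time, the precision, the word length, or the input and delay signals. EXPTIME is the class of languages decidable in time $2^{l^{O(1)}}$ on inputs of length $l$.
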